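\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\w{\omega}

\begin{document}

\title{How finely must houses be divided to reach the core?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the housing market with fractional endowments and strict ordinal preferences, the weak core defined by stochastic dominance is known to be nonempty. We ask whether it contains an allocation in simple fractions whenever the endowments are simple fractions. The answer is no. There are economies with $n$ agents and endowments in thirds in which every weak core allocation gives some agent a positive amount of some object that is exponentially small in $n$. With endowments in halves, amounts of order $n^{-1/10}$ or less can be unavoidable. So a fixed subdivision of the objects suffices only in the original model with whole endowments. Conversely, if endowments are multiples of $1/q$ for a fixed $q$, the weak core always contains an sd-efficient allocation that satisfies equal treatment of equals and has a common denominator $2^{O(n\log n)}$.
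\end{abstract}

\section{Introduction}

This paper studies how finely objects must be divided for an exchange among co-owners to be stable. In the housing market of \citet{SS}, every agent owns one whole object, and the top trading cycle mechanism reaches the core without dividing anything. \citet{AS} allow agents to own fractions of objects. For this setting, \citet{YZ} define a weak core: every agent's assignment must stochastically dominate his endowment, and no coalition can use its own endowments to give all of its members strictly dominating assignments. They prove that the weak core always has an element satisfying equal treatment of equals (ETE). \citet{Bas} had proved nonemptiness for the case of equal division. Both proofs use Walrasian equilibria, and neither bounds the fractions that appear.

These fractions matter when an allocation is carried out. If three families each own a third of a house, they can perhaps trade months or days, but a calendar cannot be cut into arbitrarily many periods. It is therefore natural to ask whether simple endowments always admit a simple weak core allocation. There are reasons to expect so. If endowments are multiples of $1/q$, some individually rational and sd-efficient allocation consists of multiples of $1/q$, because one can be found by solving a transportation problem. Preferences are rankings and contribute no numbers to the economy. And blocking is difficult, since every member of a coalition must gain under every utility function consistent with his ranking.

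We show that the answer is nevertheless negative. For every $q\ge3$, there are economies with $n$ agents and endowments in multiples of $1/q$ in which every weak core allocation has a positive entry of at most $2^{-cn}$, where $c>0$ is a constant. A calendar that implements such an allocation needs exponentially many equal periods, and a lottery that implements it needs an outcome of exponentially small probability. For $q=2$ we prove a polynomial bound, which still rules out every fixed subdivision. We also show that, for fixed $q$, a denominator $2^{O(n\log n)}$ always suffices, even together with ETE and sd-efficiency. So for fixed $q\geq 3$ the exponent is determined up to a logarithmic factor. The lower bounds use no fairness or efficiency axiom. They also restrict the ordinal algorithms that \citet{YZ} ask for: already for thirds, no procedure that cuts objects into subexponentially many equal pieces and reallocates these pieces can always find a weak core allocation.

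Questions of this kind are familiar in matching theory. The roommates problem may have no stable matching, but it always has a stable half-integral one \citep{Tan}. \citet{AF} and \citet{BF} obtain fractional solutions of more general ordinal problems from Scarf's lemma. Our result shows that the present model has no counterpart of Tan's theorem. In exchange economies where agents hold several indivisible objects, the weak core may be empty \citep{KQW}, and \citet{Ino} and \citet{EGL} give conditions under which it is not. In those papers agents have complete preferences over bundles and coalitions cannot divide objects. We keep the definition of \citet{YZ}, in which preferences over assignments are incomplete and coalitions may divide objects freely.

With cardinal utilities, competitive allocations in matching markets can be complicated, even irrational \citep{VY}, and a refinement of the core converges to generalized competitive allocations under replication \citep{BLXZ}. Our proof also exploits competition, and it borrows from \citet{DS} the idea of forming coalitions from the worst-treated agents of each type. But it does not follow from core convergence. Bounds such as that of \citet{And} leave an average error of the order of the number of commodities divided by the number of agents, whereas we need exponential precision with a constant number of agents of each type. Two devices provide it. One lets a coalition share an arbitrarily small saving among all its members. The other uses intermediaries to imitate indifference between objects, although preferences are strict and each object has at most three owners.

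\section{Housing markets with simple fractional endowments}

We use the model of \citet{YZ}. An \textbf{economy} consists of a set $I$ of $n$ agents, a set $O$ of $n$ objects, a strict ranking $\succ_i$ of $O$ for each agent $i$, and a doubly stochastic endowment matrix $\w=(\w_{i,o})$. An \textbf{allocation} is a doubly stochastic matrix $p$, and its row $p_i$ is the \textbf{assignment} of $i$. For $U\subseteq O$, let $p_i(U)=\sum_{o\in U}p_{i,o}$. We write $p_i\succsim^{sd}_i p'_i$ if $p_i(U)\ge p'_i(U)$ for every initial segment $U$ of the ranking $\succ_i$, and $p_i\succ^{sd}_i p'_i$ if in addition $p_i\neq p'_i$.

An allocation $p$ is \textbf{individually rational} (IR) if $p_i\succsim_i^{sd}\w_i$ for all $i$. It is \textbf{sd-efficient} if no allocation $p'\ne p$ has $p'_i\succsim_i^{sd}p_i$ for all $i$. It satisfies \textbf{ETE} if agents with the same ranking and endowment have the same assignment.

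\begin{definition}
A \textbf{reallocation} of a coalition $S$ is a list of assignments $(y_i)_{i\in S}$ with $\sum_{i\in S}y_i=\sum_{i\in S}\w_i$. A coalition of two or more agents \textbf{strongly blocks} $p$ if it has a reallocation with $y_i\succ_i^{sd}p_i$ for all its members. The \textbf{weak core} is the set of IR allocations that are not strongly blocked.
\end{definition}

\begin{definition}
For a positive integer $q$, a \textbf{$q$-economy} is an economy in which every $\w_{i,o}$ is a multiple of $1/q$. For an allocation $p$, $\mu(p)$ denotes its smallest positive entry.
\end{definition}

Any common denominator of the entries of $p$ is at least $1/\mu(p)$. The $1$-economies are the markets of \citet{SS}, where the top trading cycle allocation is in the weak core and has $\mu(p)=1$.

\section{Main result}

\begin{theorem}\label{thm}
There are absolute constants $c,C,n_0>0$ such that the following hold.
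\begin{enumerate}
\item For every $q\ge3$ and $n\ge n_0$, there is a $q$-economy with $n$ agents in which every weak core allocation $p$ has $\mu(p)\le 2^{-cn}$.
\item For every $n\ge n_0$, there is a $2$-economy with $n$ agents in which every weak core allocation $p$ has $\mu(p)\le Cn^{-1/10}$.
\item Every $q$-economy with $n$ agents has an sd-efficient weak core allocation that satisfies ETE and whose entries are multiples of $1/(qd)$, for some positive integer $d\le n^{3(q+4)n}$.
\end{enumerate}
\end{theorem}

The first two statements concern the exact weak core, and they are asymptotic: the constants we obtain are poor. We do not know whether halves can force exponentially small amounts. We also do not settle what happens if coalitions are confined to the same subdivision as the allocation they block.

\section{Proof of Theorem \ref{thm}}

\subsection{Two tools for constructing economies}

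It is convenient to call $1/q$ of an object a \emph{unit}, and to specify only the units that are traded. A \textbf{partial economy} has finitely many agents with strict rankings of finitely many objects, and a nonnegative integer endowment matrix $W$. Its allocations are the nonnegative real matrices with the same row sums and column sums as $W$. IR, strong blocking and the weak core are defined as before.

\begin{lemma}\label{pad}
Suppose all row and column sums of $W$ are at most $q$, and let $n$ be at least the number of agents plus the number of objects. The partial economy can be extended to a $q$-economy with $n$ agents such that, for each weak core allocation $p$, the restriction of $qp$ to the original agents and objects is in the weak core of the partial economy.
\end{lemma}

\begin{proof}
For each original agent $i$, add a \emph{filler} object $\phi_i$, of which $i$ owns $q-\sum_oW_{i,o}$ units. For each original object $o$, add a \emph{keeper}, who owns $q-\sum_iW_{i,o}$ units of $o$ and $W_{i,o}$ units of each $\phi_i$. All row and column sums now equal $q$. Reach $n$ agents by adding agents who each own the whole of a further filler. Everybody ranks the fillers first, in a common order. Original agents continue with their original rankings, and the keeper of $o$ continues with $o$.

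An initial segment of the common order is an initial segment for everybody, so its IR inequalities hold with equality. Thus, in an IR allocation, all holdings of fillers are unchanged. IR then forces every added agent to receive his endowment. So the restriction of $qp$ is an IR allocation of the partial economy. A coalition that strongly blocks it also strongly blocks $p$, with its members keeping their fillers.
\end{proof}

\textbf{An example.} Three agents each own a unit of $o_1$ and a unit of $o_3$, and rank $o_2\succ o_3\succ o_1$. Five agents each own a unit of $o_2$, and rank $o_1\succ o_3\succ o_2$. If units are not divided, some agent in the first group has at most one unit of $o_2$, and two agents in the second group have no $o_1$. These three strongly block: the first takes two units of $o_2$, and the others take half a unit of $o_1$ and half a unit of $o_3$ each. By Lemma \ref{pad}, some $5$-economy with eleven agents has no weak core allocation in fifths.

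\medskip

The example relies on competition among the many owners of an object. Our second tool creates such competition when objects have only two or three owners.

Start with a set of \textbf{traders}. Each owns one or two \textbf{items}, where an item is an object with a supply of one unit. Each trader has a strict ranking of his own items and an ordered list of one or two \textbf{menus}, which are nonempty sets of items. Fix $g\in\{2,3\}$. For each trader and each of his menus, say of size $N$, let $k$ be the least positive integer with $2^k\ge N^2$, and add the following objects and agents. The added agents are called \textbf{brokers}, and each of them owns one unit.
\begin{itemize}
\item Add an object called a \textbf{gate}, and $g$ brokers, its \textbf{heads}, who each own a unit of it.
\item Each head is the root of a complete binary tree of brokers of depth $2k$. The two children of a broker each own a unit of one new object. It is the only object that their parent prefers to his own.
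\item Each leaf is labeled by an ordered pair $(o,o')$ of items in the menu, possibly equal. He ranks $o$ first, then $o'$ if it is different, and then his own object. Every pair occurs as a label below every broker of depth $k$.
\end{itemize}
A trader ranks his gates first, in the order of his menus, and then his own items. Every agent ranks all remaining objects last. The result is a partial economy with row sums at most $2$ and column sums at most $g$. A menu of size $N$ contributes $O(N^4)$ agents and objects.

Let $p$ be an IR allocation of this partial economy. Nobody holds an object that he ranks below all of his own. The \textbf{load} $\ell(j)\in[0,1]$ of a broker $j$ is the amount he holds of objects other than his own. A trader's \textbf{draw} from a menu is the amount he holds of its gate. By market clearing, a parent's load is the sum of his children's loads, and a draw is the sum of the loads of the heads. So a draw also equals the total amount of menu items held by the leaves under that gate. We say that the trader draws these items.

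A \textbf{plan} for a nonempty set of traders divides up exactly the items they own. Each trader receives some amounts through each of his menus, consisting of items in that menu, and may retain parts of his own items. His total must equal the number of units he owns. The amount received through a menu is his \emph{new draw}. The plan is \textbf{improving} if, counting new draws as holdings of the gates, each of these traders $i$ obtains an assignment that strictly dominates $p_i$. A new draw $y>0$ is \textbf{deliverable} if there is a set $J$ of heads of its gate such that
\begin{equation}\label{deliv}
\ell(j)<1\ \text{ for all } j\in J,\qquad \sum_{j\in J}\ell(j)<y\le |J|.
\end{equation}

\begin{lemma}\label{lift}
If there is an improving plan in which every positive new draw is deliverable, then $p$ is strongly blocked.
\end{lemma}

\begin{proof}
We recruit brokers who carry out the plan and are all strictly better off. By \eqref{deliv}, a new draw can be split into amounts $y_j\in(\ell(j),1]$, $j\in J$. Split its items in the same proportions. Fix $j\in J$, and let $z$ be his vector of items, with total $y_j$. Choose an item $o$ with $z_o\ge y_j/N$.

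Starting from $j$, move $k$ times to a child whose load is the smaller one. We arrive at a broker $j'$ with
\[
\ell(j')\le 2^{-k}\ell(j)<y_j/N^2\le z_o/N .
\]
For each of the $N$ items $o'$ in the menu, recruit one leaf labeled $(o,o')$ below $j'$. Give him $z_o/N$ of $o$ and, if $o'\ne o$, also $z_{o'}$ of $o'$. This uses exactly $z$. Recruit all ancestors of these leaves. Each recruited broker hands his parent as much of his own object as he receives, and keeps the rest. This is feasible since $y_j\le1$. In the same way, the head hands $y_j$ of the gate to the trader.

The brokers on the path from $j$ to $j'$ have new load $y_j$, which exceeds their old loads. Each recruited broker below $j'$ receives at least $z_o/N$ of his favorite object, which exceeds his whole old load. So all recruited brokers obtain strictly dominating assignments. Different heads have disjoint trees, so the traders and all recruited brokers together strongly block $p$.
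\end{proof}

Let $x$ be the old draw and $y$ the new one. Taking for $J$ all heads except one with the largest load shows that
\begin{equation}\label{suff}
y\text{ is deliverable if }\quad x<2\ \text{ and }\ \tfrac{g-1}{g}\,x<y\le g-1 .
\end{equation}

\subsection{Proof of the first statement}

Let $g=3$, $K=250$ and $m\ge4$. Define
\[
\alpha_0=8,\quad \alpha_1=14,\quad \alpha_t=18\ \ (2\le t<m),\qquad
\beta_t=9\ \ (3\le t<m),\quad\beta_m=27 .
\]
All other $\alpha_t$ and $\beta_t$ are zero, and $\nu_t=\alpha_t+\beta_t$. So $\nu_1=14$, $\nu_2=18$, and $\nu_t=27$ for $3\le t\le m$.

Each item either has a \emph{grade} in $\{0,\dots,m\}$ or is a \emph{spare}. The traders are listed below. Here $G_t$ is the set of items of grade $t$, and $Z_t$ is the set of spares owned by the groups $A_u$ with $t-20\le u\le t$. A trader with two items prefers his spare to his graded item.
\begin{center}
\begin{tabular}{l|lll}
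group & size & each member owns & menus\\\hline
$A_0$ & $K\alpha_0$ & an item of grade $0$ and a spare & $G_1$\\
$A_t$, $1\le t<m$ & $K\alpha_t$ & an item of grade $t$ and a spare & $G_{t+1}\cup G_0$\\
$B_t$, $3\le t\le m$ & $K\beta_t$ & an item of grade $t$ & $G_0$, then $Z_t$\\
$R$ & $K$ & an item of grade $1$ & $G_0$
\end{tabular}
\end{center}
There are $O(m)$ traders and the menus have bounded size. So the partial economy has at most $C_1m$ agents and objects in total, for an absolute constant $C_1$.

The idea is that, for $t\ge2$, group $A_t$ exchanges two items of grade $t$ for three of grade $t+1$. An item of grade $t$ should therefore buy an amount of grade $0$ proportional to $(2/3)^t$, and the members of $B_t$ make this purchase. Including $G_0$ in the menus of the other groups lets a coalition turn any saving of $G_0$ into a strict gain for all. Group $R$ passes such a saving on to $A_0$.

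Fix a weak core allocation $p$ of the partial economy. Let $x_i$ be the draw of trader $i$ from his first menu. Let $b_t$ be the mean of $x_i$ over $B_t$, and let $f_0\le1$ be its mean over $R$. For $1\le t<m$, let $Kf_t$ be the amount of $G_0$ drawn by $A_t$. Since $|G_0|=8K$,
\begin{equation}\label{budget}
\sum_{t=0}^{m-1}f_t+\sum_{t=3}^m\beta_tb_t\le8 .
\end{equation}
For $0\le t<m$, the mean of $x_i$ over $A_t$ is at most
\[
a_t=\frac{\nu_{t+1}+f_t}{\alpha_t}.
\]
For $t=0$ this uses the fact that each $i\in R$ keeps $1-x_i$ of his item. From $0\le f_0\le 1$ and $0\le f_t\le8$ we obtain $9/7\le a_t\le35/18$.

\begin{lemma}\label{poor}
Let $x_1\le\dots\le x_P$ be numbers in $[0,2]$ with mean at most $a$, where $9/7\le a\le35/18$. Let $1\le r\le P/36$ and $ra<Y\le 2r$. Then there are $y_1,\dots,y_r$ with sum $Y$ and $\max\{x_i,1\}<y_i\le2$.
\end{lemma}

\begin{proof}
At most $35P/36$ of the numbers equal $2$, so $x_r<2$. Suppose that $j$ of the first $r$ numbers are below $1$. The next $r-j$ are the smallest among $P-j$ numbers whose sum is at most $Pa$. Hence
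\[
\sum_{i\le r}\max\{x_i,1\}\le j+(r-j)\frac{Pa}{P-j}
=ra-j\Big(a-1-a\,\frac{r-j}{P-j}\Big)\le ra,
\]
because $a-1\ge2/7$ and $(r-j)/(P-j)\le1/36$. Now raise each $\max\{x_i,1\}$ by a common fraction of its distance to $2$, until the sum is $Y$.
\end{proof}

We test $p$ against coalitions with $\alpha'_t$ members of each $A_t$ and $\beta'_t$ members of each $B_t$. Set $\alpha'_t$ or $\beta'_t$ to zero where there is no such group, and let $\nu'_t=\alpha'_t+\beta'_t$. Call these integers \textbf{admissible} if
\begin{gather*}
1\le\alpha'_t\le54,\qquad \alpha'_0\le\nu'_{t+1}\le81,\qquad \nu'_{t+1}<2\alpha'_t\qquad(0\le t<m),\\
\beta'_t\ge6\quad(3\le t\le m),\qquad \alpha'_0\le22,\qquad \nu'_2+\alpha'_0\le2\alpha'_1 .
\end{gather*}
Such a coalition owns $\alpha'_0$ units of $G_0$. To measure how much of it the coalition needs, define
\[
e_t=\max\{\alpha'_ta_t-\nu'_{t+1},0\},\qquad E=\sum_{t=1}^{m-1}e_t+\sum_{t=3}^m\beta'_tb_t .
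\]

\begin{lemma}\label{test}
For all admissible integers:
\begin{enumerate}
\item[(a)] if $\alpha'_0a_0<\nu'_1$, then $\alpha'_0\le E$;
\item[(b)] if $f_0<1$ and $\alpha'_0a_0\le\nu'_1+f_0$, then $\alpha'_0\le f_0+E$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that the hypothesis of (a) or (b) holds and its conclusion fails. We construct a plan to which Lemma \ref{lift} applies.

Let $A'_t$ and $B'_t$ consist of the $\alpha'_t$ members of $A_t$ and the $\beta'_t$ members of $B_t$ with the smallest $x_i$. By \eqref{budget}, at most $8K$ members of $B_t$ have $x_i=1$. Since $|B_t|\ge9K$ and $\beta'_t\le81<K$, every member of $B'_t$ has $x_i<1$. Their draws sum to at most $\beta'_tb_t$. In case (b), also include one member of $R$ with $x_i\le f_0$.

\emph{Graded items.} Take a small $\varepsilon>0$ and distribute the coalition's $\alpha'_0$ units of $G_0$ as follows. Each $i\in B'_t$ gets $x_i+\varepsilon$. Each group $A'_t$ with $t\ge1$ gets $e_t+\varepsilon$. In case (b), the member of $R$ gets $f_0+\varepsilon$, passes the same amount of his own item to $A'_0$, and retains the rest. There is enough of $G_0$ because the conclusion fails. What is left of it goes to $A'_1$. In addition, each $A'_t$ gets the $\nu'_{t+1}$ graded items owned by $A'_{t+1}\cup B'_{t+1}$.

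Let $Y_t$ be the total received by $A'_t$. Then $Y_t>\alpha'_ta_t$, by the hypothesis if $t=0$ and by the definition of $e_t$ otherwise. For small $\varepsilon$ we also have $Y_t\le2\alpha'_t$, since
\[
Y_0\le\nu'_1+1,\qquad Y_1\le\nu'_2+\alpha'_0,\qquad Y_t=\max\{\alpha'_ta_t,\nu'_{t+1}\}+\varepsilon\quad(t\ge2).
\]
As $|A_t|/36\ge 2000/36>54$, Lemma \ref{poor} splits $Y_t$ into new draws $y_i\in(\max\{x_i,1\},2]$. Each $i\in A'_t$ retains $2-y_i$ of his spare and releases $y_i-1$ of it.

\emph{Spares.} Each $i\in B'_t$ must be filled up with $1-x_i-\varepsilon$ of spares from $Z_t$. Let $Q_t$ be the amount released by the groups $A'_u$ with $u\le t$, minus the amount needed by the groups $B'_u$ with $u\le t$. For $u\geq 1$, let $\gamma_u$ be the amount of $G_0$ given to $A'_u\cup B'_u$, and let $\gamma_0$ be the amount given to $R$. Index $u$ contributes $\nu'_{u+1}-\nu'_u+\gamma_u$ to $Q_t$, and $\sum_u\gamma_u=\alpha'_0=\nu'_0$. Therefore
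\[
Q_t=\nu'_{t+1}-\sum_{u>t}\gamma_u .
\]
So $0\le Q_t\le81$ and $Q_m=0$. For $t=0,\dots,m$ in turn, add the spares released by $A'_t$ to the back of a queue, and serve $B'_t$ from the front. The queue has length $Q_t$ after step $t$, so it never runs short and it ends empty. If $t+20\le m$, steps $t+1,\dots,t+20$ serve at least $18$ groups, which need at least $18\cdot6-22>81$ units. Hence spares released by $A'_t$ go only to groups $B'_u$ with $t\le u\le t+20$, as the menus require.

\emph{Verification.} Every chosen trader has a strictly larger first draw than before. Every chosen trader outside $R$ holds nothing below his second choice. So the plan is improving. The first draws are deliverable by \eqref{suff}. The old second draw of $i\in B'_t$ is at most $1-x_i$, and the new one is $1-x_i-\varepsilon>\frac23(1-x_i)$, so it is deliverable as well. By Lemma \ref{lift}, $p$ is strongly blocked, a contradiction.
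\end{proof}

We apply Lemma \ref{test} four times. Each time, admissibility is checked by substituting the numbers.

\medskip
\textbf{Step 1: $f_0<1$.} Suppose that $f_0=1$. Take $\alpha'_0=22$, and let all other counts be three times $\alpha_t$ and $\beta_t$. Then $\alpha'_0a_0=22\cdot15/8<42=\nu'_1$. Also $e_t=3f_t$ for $t\geq 1$, so \eqref{budget} gives $E\le3\cdot7<22$. This contradicts (a).

\medskip
In the remaining steps we use (b). Counts that are not mentioned equal $\alpha_t$ and $\beta_t$. Note that $\alpha'_ta_t-\nu'_{t+1}=f_t$ whenever $\alpha'_t=\alpha_t$ and $\nu'_{t+1}=\nu_{t+1}$.

\medskip
\textbf{Step 2: $b_3\ge1/8$.} Take $\alpha'_0=9$, $\alpha'_1=16$, $\alpha'_2=22$ and $\beta'_3=17$. For $t=0,1,2$,
\[
\alpha'_ta_t-\nu'_{t+1}=f_t+2^t(a_t-2)\le f_t .
\]
So (b) and \eqref{budget} give $9\le 8+8b_3$.

\medskip
\textbf{Step 3: $b_{t+1}\ge b_t/2$ for $3\le t<m$.} Take $\alpha'_t=19$, $\beta'_t=8$ and $\beta'_{t+1}=\beta_{t+1}+2$. Then $\nu'_t=27$, $\nu'_{t+1}=29$ and $e_t=\max\{f_t+a_t-2,0\}\le f_t$. So $8\le8-b_t+2b_{t+1}$.

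\medskip
\textbf{Step 4: $b_{t+1}\le 2b_t/3$ for $3\le t<m$.} Take $\alpha'_t=16$, $\beta'_t=11$ and $\beta'_{t+1}=\beta_{t+1}-3$. Then $\nu'_t=27$, $\nu'_{t+1}=24$ and $e_t=8f_t/9$. So $8\le8+2b_t-3b_{t+1}$.

\medskip
Steps 2 and 3 give $b_m>0$, and Step 4 gives $b_m\le(2/3)^{m-3}$. So some member of $B_m$ holds a positive amount, at most $27K(2/3)^{m-3}$, of his first gate. Given $q\ge3$ and a large $n$, take $m=\lfloor n/C_1\rfloor$ and apply Lemma \ref{pad}. This proves the first statement.

\subsection{Proof of the second statement}

The preceding argument fails for $g=2$. A trader whose draw exceeds one unit then needs both heads of his gate, and one of them may already have his best assignment. We use instead a larger version of the example, in which the average draw is only slightly above one.

Let $g=2$, let $L\ge2$ be an integer, and let $P=4L(L+1)$. There are two groups of traders.
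\begin{itemize}
\item Group $A$ has $P$ members. Each owns an item of grade $0$ and a spare, and prefers the spare. He has two menus, both equal to the set $G_1$ of items of grade $1$.
\item Group $B$ has $P+2L+2$ members. Each owns an item of grade $1$. His first menu is the set $G_0$ of items of grade $0$, and his second is the set of all spares.
\end{itemize}
There are $O(L^2)$ menus, each of size $O(L^2)$, so the partial economy has $O(L^{10})$ agents and objects. Let $p$ be an IR allocation with no entry in $(0,1/L)$. We show that it is strongly blocked.

Let $x_i$ be the first draw of $i\in B$. As $|G_0|=P$, at least $2L+2$ members of $B$ have $x_i<1$. For them $1-x_i$ is a positive sum of entries of $p$, so $1/L\le1-x_i\le1$. Choose such members one at a time until the sum $D$ of their numbers $1-x_i$ first exceeds $2$. If $r$ members are chosen, then
\[
3\le r\le2L+1,\qquad 2<D\le3 .
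\]
Give each of them the new second draw $2(1-x_i)/D$, and the new first draw $1-2(1-x_i)/D>x_i$. Choose one more member with $x_i<1$, and give him first draw $1$ and second draw $0$. These $r+1$ traders are strictly better off. Their positive new draws are deliverable by \eqref{suff}, since $2/D>1/2$. Together they need $r-1$ units of $G_0$ and two units of spares, and they supply $r+1$ units of $G_1$.

At most $(P+2L+2)/(1+1/L)=P-2L$ members of $A$ have draws summing to $1+1/L$ or more. So we can choose $r-1\le 2L$ members whose draws sum to less. Give each of them
\[
y=\frac{r+1}{r-1}\in\Big[1+\frac1L,\,2\Big]
\]
units of $G_1$, and let him retain $2-y$ of his spare. They release $r-1$ units of $G_0$ and $(r-1)(y-1)=2$ units of spares, as needed.

It remains to divide $y$ between the two menus of such a trader. If both heads of his first gate have load below $1$, let his new draws be $(y,0)$. Then \eqref{deliv} holds with both heads in $J$. Otherwise one of these heads has load $1$. The other three heads of his two gates then have loads below $1/L$. These loads are entries of $p$, so they are zero. His old draws are thus $(1,0)$, and the new draws $(1,y-1)$ are deliverable through heads of load zero. In both cases he is strictly better off. By Lemma \ref{lift}, $p$ is strongly blocked.

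So every weak core allocation of the partial economy has an entry in $(0,1/L)$. Lemma \ref{pad}, with $q=2$ and $L$ of order $n^{1/10}$, proves the second statement.

\subsection{Proof of the third statement}

We first find a weak core allocation described by few positive numbers. We then show that its stability is preserved by a system of linear inequalities with small integer coefficients.

Partition the agents into \emph{classes} with equal rankings and endowments. Let $u_i(p_i)$ be $i$'s expected utility when his $j$-th choice has utility $n-j$.

\medskip
\textbf{Step 1.} \emph{There is an IR allocation $x^*$ satisfying ETE such that no coalition has an IR reallocation $y$ with $u_i(y_i)>u_i(x^*_i)$ for all its members.}

This is the property on which the existence proof of \citet{YZ} rests. We derive it from the following theorem of \citet{Sca}. Suppose that each coalition $S$ of a finite set $M$ has a nonempty set $V(S)\subseteq\mathbb R^S$ that is closed, downward closed and bounded above. Suppose also that $v\in V(M)$ whenever there are weights $\lambda_S\geq 0$ with $\sum_{S\ni i}\lambda_S=1$ for all $i$, and with $v_S\in V(S)$ for all $S$ of positive weight. Then there is $v\in V(M)$ such that no $V(S)$ contains a vector exceeding $v_S$ in every coordinate.

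Replicate the agents and their endowments $r\ge2$ times. Let $V(S)$ be the downward closure of the utility vectors of IR reallocations of $S$. The hypothesis holds because, for IR reallocations $y^S$, the assignments $\sum_{S\ni i}\lambda_Sy^S_i$ form an IR reallocation of all agents. Take an IR reallocation that attains at least the vector $v$ of the theorem. Averaging it within classes gives an IR allocation $x^r$ of the original economy that satisfies ETE. Let $x^*$ be a limit point of $(x^r)$.

If the class of $i$ has $k$ members, it has $rk$ members in the replica. Utilities are nonnegative, so its $k$ worst-off members have utility at most $u_i(x_i^r)\,r/(r-1)$ before averaging. If a coalition violated the claim, then for a suitable large $r$ these worst-off agents could imitate it and all gain. This contradicts the choice of $v$.

\medskip
\textbf{Step 2.} Consider the polytope of IR allocations $p$ that satisfy ETE and $u_i(p_i)\ge u_i(x^*_i)$ for all $i$. Describe it with one variable for each class and object. Apart from nonnegativity, it has at most $2n$ row and column constraints and at most $n$ utility constraints. It has at most $qn$ IR constraints, since IR needs to be checked only on initial segments that end at an object the agent owns. Let $x$ be a vertex that maximizes total utility. The number $s$ of its positive variables is at most $(q+3)n$.

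A reallocation that strongly blocks $x$ is IR and raises every member's utility above $u_i(x_i^*)$. So $x$ is in the weak core by Step 1. It is also sd-efficient: a dominating allocation, averaged within classes, would be a point of the polytope with larger total utility.

\medskip
\textbf{Step 3.} For $U\subseteq O$, let $T_i(U)$ be the longest initial segment of $\succ_i$ contained in $U$. Define
\[
h_{S,U}(p)=\sum_{i\in S}\big(\w_i(U)-p_i(T_i(U))\big).
\]
An assignment weakly dominates $p_i$ exactly when it arises from $p_i$ by moving mass to weakly preferred objects. So finding a reallocation of $S$ that weakly dominates $p$ for all members is a transportation problem, in which each demand $p_{i,o}$ must be met from objects that $i$ weakly prefers to $o$. By the max-flow min-cut theorem, it is feasible if and only if $h_{S,U}(p)\ge0$ for all $U$.

Next, $y_i\succ_i^{sd}p_i$ if and only if $y_i$ weakly dominates an assignment obtained from $p_i$ by moving some $\varepsilon>0$ from an object $o$ with $p_{i,o}>0$ to the object $o'$ just above it. For the ``only if'' part, let $o'$ end the longest initial segment on which $y_i$ exceeds $p_i$. For $i\in S$, this move lowers $h_{S,U}$ by $\varepsilon$ if $T_i(U)$ ends at $o'$, and leaves it unchanged otherwise.

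Therefore, whether $S$ can make a given member strictly better off and all members weakly better off depends only on the support of $p$ and the signs of the numbers $h_{S,U}(p)$. By averaging reallocations, a non-singleton $S$ strongly blocks $p$ if and only if it can do so for each member. And $p$ is sd-efficient if and only if $I$ can do so for no member. Hence every IR allocation with the same support and signs as $x$ is sd-efficient and in the weak core.

\medskip
\textbf{Step 4.} Consider allocations $p$ that satisfy ETE and vanish where $x$ does. Use as variables the $s$ numbers $qp_{i,o}$ in the support, one for each class and object, and an additional variable $\theta\in[0,1]$. Impose the row, column and IR constraints. Require each of the $s$ variables to be at least $\theta$. Require $qh_{S,U}(p)$ to be at least $\theta$, equal to $0$, or at most $-\theta$, according to the sign of $h_{S,U}(x)$.

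This defines a polytope in $\mathbb R^{s+1}$. The allocation $x$ gives a point of it with $\theta>0$, so it has a vertex with $\theta>0$. By Step 3, the corresponding allocation is sd-efficient and in the weak core, and it satisfies ETE. All constraints have integer right-hand sides and integer coefficients of absolute value at most $n$. By Cramer's rule and Hadamard's inequality, the coordinates of the vertex have a common denominator
\[
d\le\big(n\sqrt{s+1}\big)^{s+1}\le n^{3(q+4)n}.
\]
Here we used $s\le n^2$ and $n\ge2$; the case $n=1$ is trivial. This proves the third statement.

\begin{thebibliography}{99}\small

\bibitem[Aharoni and Fleiner(2003)]{AF}
Aharoni, R. and T. Fleiner (2003). On a lemma of Scarf. \emph{Journal of Combinatorial Theory, Series B} 87, 72--80.

\bibitem[Anderson(1978)]{And}
Anderson, R. M. (1978). An elementary core equivalence theorem. \emph{Econometrica} 46, 1483--1487.

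\bibitem[Athanassoglou and Sethuraman(2011)]{AS}
Athanassoglou, S. and J. Sethuraman (2011). House allocation with fractional endowments. \emph{International Journal of Game Theory} 40, 481--513.

\bibitem[Basteck(2018)]{Bas}
Basteck, C. (2018). Fair solutions to the random assignment problem. \emph{Journal of Mathematical Economics} 79, 163--172.

\bibitem[Bir\'o and Fleiner(2016)]{BF}
Bir\'o, P. and T. Fleiner (2016). Fractional solutions for capacitated NTU-games, with applications to stable matchings. \emph{Discrete Optimization} 22, 241--254.

\bibitem[Braverman et~al.(2026)]{BLXZ}
Braverman, M., J. Liu, E. Xue and C. Zhou (2026). Stronger core results with multidimensional prices. arXiv:2603.17862.

\bibitem[Debreu and Scarf(1963)]{DS}
Debreu, G. and H. Scarf (1963). A limit theorem on the core of an economy. \emph{International Economic Review} 4, 235--246.

\bibitem[Echenique et~al.(2022)]{EGL}
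Echenique, F., S. Goel and S. Lee (2022). Stable allocations in discrete economies. arXiv:2202.04706.

\bibitem[Inoue(2008)]{Ino}
Inoue, T. (2008). Indivisible commodities and the nonemptiness of the weak core. \emph{Journal of Mathematical Economics} 44, 96--111.

\bibitem[Konishi et~al.(2001)]{KQW}
Konishi, H., T. Quint and J. Wako (2001). On the Shapley--Scarf economy: the case of multiple types of indivisible goods. \emph{Journal of Mathematical Economics} 35, 1--15.

\bibitem[Scarf(1967)]{Sca}
Scarf, H. (1967). The core of an $N$ person game. \emph{Econometrica} 35, 50--69.

\bibitem[Shapley and Scarf(1974)]{SS}
Shapley, L. and H. Scarf (1974). On cores and indivisibility. \emph{Journal of Mathematical Economics} 1, 23--37.

\bibitem[Tan(1991)]{Tan}
Tan, J. J. M. (1991). A necessary and sufficient condition for the existence of a complete stable matching. \emph{Journal of Algorithms} 12, 154--178.

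\bibitem[Vazirani and Yannakakis(2021)]{VY}
Vazirani, V. V. and M. Yannakakis (2021). Computational complexity of the Hylland--Zeckhauser scheme for one-sided matching markets. In \emph{Innovations in Theoretical Computer Science (ITCS 2021)}.

\bibitem[Yu and Zhang(2025)]{YZ}
Yu, J. and J. Zhang (2025). The core in the housing market model with fractional endowments. arXiv:2508.11151.

\end{thebibliography}

\end{document}
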